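# Nested Payoff Perturbation for Dimension-Free Learning in Monotone Games with Unknown Parametrizations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies smooth monotone games in which each strategy is an unknown nonlinear function of the player's parameters. The game may be general-sum, need not be strongly monotone, and is typically non-concave in the parameters. We assume that the parametrizations are smooth and regular, that the gradient operator has a Lipschitz Jacobian, and that exact gradients and cross-player Jacobian–vector products are available in parameter space. We prove that an $\varepsilon$-Nash equilibrium can be found from any initial point with a number of evaluations that is independent of all dimensions. With $N$ players and fixed regularity constants, the bound is $\exp(\mathrm{poly}(N/\varepsilon))$ for a mixed equilibrium, and $\exp(\mathrm{poly}(1/\varepsilon))$ for a pure equilibrium when $N$ is fixed. The algorithm uses a hierarchy of periodically re-initialized anchors, together with a payoff perturbation that is unaffected by the curvature of the parametrization. Within an explicit distance of an equilibrium, a single anchor suffices for an $\tilde{\mathcal O}(1/T)$ last-iterate rate. The same hierarchy also controls local swap regret in arbitrary smooth non-concave games.

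## 1 Introduction

Payoff perturbation stabilizes learning in monotone games by pulling each player toward an anchor that is periodically re-initialized. Abe et al. (2025) showed that their version of this scheme, Gradient Ascent with Boosting Payoff Perturbation (GABP), has an $\tilde{\mathcal O}(1/T)$ last-iterate rate. Like much of this literature, they motivate last-iterate convergence by applications in which strategies are large models and averaging is costly.

In such applications, however, a player does not update her strategy $\pi_i$ directly. She updates a parameter $\theta_i$, and her strategy is a nonlinear function $c_i(\theta_i)$. Monotonicity does not survive this change of variables. Moreover, averaging two parameters does not average the corresponding strategies.

Existing guarantees for these *hidden monotone games* mostly take one of two routes. Some methods evaluate $c_i$ or its Jacobian in order to imitate an update in strategy space (Sakos et al., 2023; D'Orazio et al., 2025). Others rely on a two-player zero-sum structure (Flokas et al., 2021; Patel & Vlatakis-Gkaragkounis, 2025). For a single player, no access to the map is needed, since gradient methods exploit hidden convexity automatically (Fatkhullin et al., 2023). This raises the following question:

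> Can general monotone games be solved without access to the parametrization, and without an exponential dependence on the dimension?

Three obstacles arise. There is no common objective to ascend. There may be no strongly concave function of the strategy that a player can evaluate and use as a perturbation. Finally, low external regret does not imply equilibrium play, even in Cournot competition (Nadav & Piliouras, 2010).

We answer the question affirmatively under the smoothness, regularity and feedback assumptions of Section 2. Our contributions are as follows.

1. We propose *Nested Anchored Gradient Ascent* (NAGA). It finds a mixed $\varepsilon$-Nash equilibrium with a dimension-free number of oracle calls (Theorem 4.1).
2. We convert its output into a pure $\varepsilon$-Nash equilibrium, still without access to the maps and without dependence on the dimension (Theorem 4.2).
3. We show that a variant of GABP, run on the parameters, has an $\tilde{\mathcal O}(1/T)$ last-iterate rate when started within an explicit distance of an equilibrium (Theorem 4.3). The global phase therefore only has to reach a game-dependent accuracy (Corollary 4.4).
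4. We bound the regret of the anchor hierarchy against all local swap deviations, for arbitrary smooth non-concave payoffs (Theorem 5.1).

The global bounds are exponential in a power of $1/\varepsilon$, and for pure equilibria this power grows exponentially with $N$. They show that the dimension is not an obstruction, but they are not practical running times. In contrast, finding even first-order equilibria of general smooth min-max problems requires exponentially many queries (Bernasconi et al., 2026).

## 2 Preliminaries

**Monotone games.** Each player $i\in[N]$ has a compact convex strategy space $\mathcal X_i\subset\mathbb R^{d_i}$. Her payoff $v_i$ is twice continuously differentiable near $\mathcal X=\prod_i\mathcal X_i$. We write $V=(\nabla_{\pi_i}v_i)_{i\in[N]}$, and $DV$ for its Jacobian. All norms are Euclidean or operator norms.

**Assumption 2.1.** For some $L\ge1$ and all $\pi,\pi'\in\mathcal X$,
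$$\langle V(\pi)-V(\pi'),\pi-\pi'\rangle\le0,\qquad \|V(\pi)\|,\|DV(\pi)\|\le L,\qquad \|DV(\pi)-DV(\pi')\|\le L\|\pi-\pi'\|.$$

**Parametrized strategies.** Player $i$ chooses $\theta_i$ from a known compact convex set $\Theta_i\subset\mathbb R^{n_i}$ and plays $c_i(\theta_i)\in\mathcal X_i$. The set $\Theta=\prod_i\Theta_i$ has diameter at most $D\ge1$. We write $c=(c_i)_i$. The Jacobians of $c_i$ and $c$ are $J_i$ and $J$.

**Assumption 2.2.** There are $\kappa\ge1$ and $\beta>0$ such that, for every $i$:

- (a) $\|J_i(\theta_i)\|\le\kappa$ on $\Theta_i$, and $J_i$ is $\beta$-Lipschitz.
- (b) For all $\theta_i\in\Theta_i$ and $\pi_i\in\mathcal X_i$, some $\theta_i'\in\Theta_i$ satisfies $c_i(\theta_i')=\pi_i$ and $\|\theta_i'-\theta_i\|\le\kappa\|\pi_i-c_i(\theta_i)\|$.

Condition (b) holds for a bijection with a Lipschitz inverse, which is the usual setting of hidden convexity (Fatkhullin et al., 2023). It also allows redundant parameters.

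The payoff in parameter space is $u_i=v_i\circ c$. We put $F_i=\nabla_{\theta_i}u_i$, so that $F(\theta)=J(\theta)^\top V(c(\theta))$.

**Nash equilibrium and gap function.** The set $\Pi^*$ of Nash equilibria is nonempty. It is the zero set of
$$\mathrm{GAP}(\pi)=\max_{z\in\mathcal X}\langle V(\pi),z-\pi\rangle .$$
A *mixed profile* is a finitely supported product distribution $\nu=\prod_i\nu_i$ on $\Theta$. Let $V_i^\nu(\theta_i)$ and $F_i^\nu(\theta_i)$ be the expectations of $V_i(c(\theta))$ and $F_i(\theta)$ over $\theta_{-i}\sim\nu_{-i}$. We define
$$\mathrm{GAP}(\nu)=\sum_{i}\mathbb E_{\theta_i\sim\nu_i}\Big[\max_{z_i\in\mathcal X_i}\langle V_i^\nu(\theta_i),z_i-c_i(\theta_i)\rangle\Big].$$
For a point mass at $\theta$, this equals $\mathrm{GAP}(c(\theta))$. Each $v_i$ is concave in $\pi_i$, so the gap bounds the sum of the players' gains from arbitrary unilateral deviations.

The players cannot evaluate the gap. They can evaluate the local measure
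$$s_r(\theta_i,g)=\frac1r\max\{\langle g,b\rangle:\ \theta_i+b\in\Theta_i,\ \|b\|\le r\}.\tag{1}$$

**Problem setting.** Let $O(\theta)$ be the block matrix with blocks $\partial F_i/\partial\theta_j$ for $i\ne j$ and with zero diagonal blocks. One *oracle call* at $(\theta,b)$ returns $F(\theta)$, $O(\theta)b$ and $O(\theta)^\top b$. The algorithm knows the sets $\Theta_i$ and the constants above. It never observes $\mathcal X$, $c$, $J$ or $V$. Projections onto, and linear maximization over, the intersection of $\Theta_i$ with a ball require no oracle calls.

Throughout, $C\ge1$ denotes a quantity bounded by an absolute power of $\max\{2,N,L,\kappa,\beta,D\}$. Its value may change between occurrences. **It never depends on the dimensions $d_i$ or $n_i$.**

**Payoff-perturbed learning algorithms.** With learning rate $1/\mu$, the GABP update applied to parameters reads
$$\theta^{t+1}=\mathrm{Proj}_\Theta\Big(\hat\sigma^k+\frac1\mu F(\theta^t)\Big),\qquad \hat\sigma^k=\alpha_k\sigma^1+(1-\alpha_k)\sigma^k.\tag{2}$$
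Here the anchor $\sigma^k$ is the first iterate of the current epoch $k$. Abe et al. (2025) use $\alpha_k=1/(k+1)$.

## 3 Nested anchored gradient ascent

NAGA has two components: a hierarchy of anchors and a payoff perturbation.

**The anchor hierarchy.** Suppose that in round $t$ player $i$ faces a function $f_i^t:\Theta_i\to\mathbb R$ whose gradient is bounded by $Z$ and is $Z$-Lipschitz. Given a radius $r\in(0,1]$, set
$$K=\lceil D/r^2\rceil,\qquad H=\lceil 1/r^2\rceil,\qquad T=H^K,\qquad \eta=\frac{r}{Z\sqrt H}.$$
For $k=0,\dots,K$, divide the $T$ rounds into *level-$k$ blocks* of $H^{K-k}$ consecutive rounds. The player keeps anchors $\sigma_i^{0,t},\dots,\sigma_i^{K,t}$, where the level-$k$ anchor is constant on each level-$k$ block. The level-$0$ anchor is an arbitrary initial parameter.

Let $B$ be a level-$k$ block with $k<K$, and let $\sigma_B$ be its level-$k$ anchor. At the start of $B$, the level-$(k+1)$ anchor $\sigma$ is re-initialized to $\sigma_B$. After each of the $H$ sub-blocks $B'$ of $B$, it is updated by
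$$\sigma\leftarrow \mathrm{Proj}_{\Theta_i\cap\mathbb B(\sigma_B,r)}\Big(\sigma+\frac{\eta}{|B'|}\sum_{t\in B'}\nabla f_i^t(\sigma_B)\Big).\tag{3}$$
When several blocks end together, the levels are processed in increasing order, and re-initialization overrides (3). In round $t$, the player's mixed strategy $\nu_i^t$ is uniform over her anchors at levels $0,\dots,K-1$.

**The perturbation.** Fix $\delta\in(0,1]$. For each $\theta_j$ in the support of $\nu_j^t$, let $b_j=b_j^t(\theta_j)$ be a maximizer in the definition of $s_\delta(\theta_j,F_j^{\nu^t}(\theta_j))$. This is player $j$'s best short move from $\theta_j$. The perturbed payoff of player $i$ is
$$f_i^t(\theta_i)=\mathbb E_{\theta_{-i}\sim\nu^t_{-i}}\Big[u_i(\theta)+\underbrace{\frac14\sum_{j\ne i}\big\langle b_j,\nabla_{\theta_j}(u_i-u_j)(\theta)\big\rangle}_{(*)}\Big].\tag{4}$$
The moves $b_j$ are held fixed when differentiating. The gradient of $f_i^t$ is therefore the expectation of the $i$-th component of $F+\frac14(O-O^\top)b$.

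> **Algorithm 1: NAGA.** Input: $\delta\in(0,1]$ and initial parameters. Set $r=\delta^{4/3}$.
>
> For $t=1,\dots,T$:
>
> 1. Form $\nu^t$ from the current anchors.
> 2. Compute the moves $b_j^t$ and the score $S^t=\sum_j\mathbb E_{\theta_j\sim\nu_j^t}\big[s_\delta(\theta_j,F_j^{\nu^t}(\theta_j))\big]$.
> 3. Update each player's anchors by (3), using the payoffs (4).
>
> Return the mixed profile $\nu^t$ with the smallest score.

The term $(*)$ is a mixed-strategy form of the symplectic gradient adjustment of Balduzzi et al. (2018). Its role here comes from the identity
$$O-O^\top=J^\top(DV-DV^\top)J,\tag{5}$$
which holds because the diagonal blocks of $DV$ are symmetric. No second derivative of $c$ appears in (5). An extragradient correction does involve these derivatives, and the resulting error can exceed its stabilizing effect.

## 4 Convergence guarantees

Assumptions 2.1 and 2.2 hold throughout this section.

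### 4.1 Global convergence

**Theorem 4.1.** Let $\varepsilon\in(0,1)$. For suitable choices $Z=C$ and $\delta=(\varepsilon/C)^3$, and any initial parameters, NAGA returns a mixed profile $\nu$ with $\mathrm{GAP}(\nu)\le\varepsilon$. Each $\nu_i$ is supported on at most $C\varepsilon^{-8}$ parameters, and the number of oracle calls is at most
$$\exp\big(C\varepsilon^{-8}\ln(C/\varepsilon)\big).$$

With access to strategy space, one would now average the strategies in each mixture. The next theorem obtains a single parameter profile without averaging.

**Theorem 4.2.** For every $\varepsilon\in(0,1)$, a deterministic algorithm finds $\theta\in\Theta$ with $\mathrm{GAP}(c(\theta))\le\varepsilon$ using at most
$$\exp\big((C/\varepsilon)^{9\cdot8^N}\big)$$
oracle calls. In particular, $\theta$ is a pure $\varepsilon$-Nash equilibrium of the game $(u_i)_{i\in[N]}$.

### 4.2 Last-iterate rate near an equilibrium

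**Theorem 4.3.** Suppose that $70\kappa\beta\|\theta^1-\theta^*\|\le1$ for some $\theta^*\in\Theta$ with $c(\theta^*)\in\Pi^*$. Run (2) with $\mu=2(\kappa^2+\beta)L$ and $\alpha_k=4/(k+3)$, and let epoch $k$ last $\lceil\log_2(64(k+4))\rceil$ iterations. Then, for every $t\ge1$,
$$\mathrm{GAP}(c(\theta^t))\le\frac{C\ln(t+1)}{t}.$$

In this phase, each player uses only her own gradient. To join the two phases, define
$$\varepsilon_0=\min\Big\{1,\ \inf\big\{\mathrm{GAP}(\pi):\ \pi\in\mathcal X,\ \mathrm{dist}(\pi,\Pi^*)\ge 1/(70\kappa^2\beta)\big\}\Big\}.$$
This number depends on the game and is positive by compactness.

**Corollary 4.4.** Given any $\varepsilon_1\in(0,\varepsilon_0)$, run the algorithm of Theorem 4.2 with accuracy $\varepsilon_1$, and start Theorem 4.3's iteration from its output. Then every subsequent iterate satisfies $\mathrm{GAP}(c(\theta^t))\le C\ln(t+1)/t$.

*Proof.* The output strategy profile is within $1/(70\kappa^2\beta)$ of $\Pi^*$. Assumption 2.2(b) supplies the parameter $\theta^*$ required by Theorem 4.3. ∎

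### 4.3 Proof sketch of Theorems 4.1 and 4.2

Complete proofs are given in the appendices.

**(1) The hierarchy makes block-averaged gradients small.** If the gradient at an anchor, averaged over its block, offers a local improvement, then the next level collects that improvement. Payoffs have bounded range, so this can happen at only a small fraction of the levels.

**(2) This property transfers to strategy space.** An anchor does not move during its block, so the unknown Jacobian $J_i$ is constant there. It follows that the perturbed gradients in strategy space have, on average, almost no positive correlation with the direction toward an equilibrium.

**(3) The perturbation forces positive correlation away from equilibrium.** By (5) and monotonicity, the correlation in round $t$ is at least $\delta S^t/2-C\delta^{4/3}$. Some round must therefore have a small score.

**(4) Players are purified one at a time.** One player seeks a stationary point of her own payoff minus the other players' local gains. Along her nearly optimal responses, monotonicity makes these gains nearly convex in her strategy. Her stationary point can thus replace her mixture.

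## 5 Individual regret bound

The guarantee for the anchor hierarchy requires no concavity, monotonicity or hidden structure. For a level-$k$ block $B$, let $\bar g_B=|B|^{-1}\sum_{t\in B}\nabla f_i^t(\sigma_B)$. We write $\mathbb E_B$ for the average over a uniform level $k\in\{0,\dots,K-1\}$ and a uniform level-$k$ block.

**Theorem 5.1.** Let $f_i^1,\dots,f_i^T$ have $Z$-bounded, $Z$-Lipschitz gradients. They may be chosen adversarially, with knowledge of the current anchors. Then
$$\mathbb E_B[s_r(\sigma_B,\bar g_B)]\le3Zr.$$
Consequently, for every map $\phi:\Theta_i\to\Theta_i$ with $\|\phi(\theta_i)-\theta_i\|\le r$ for all $\theta_i$,
$$\frac1T\sum_{t=1}^T\mathbb E_{\theta_i\sim\nu_i^t}\big[f_i^t(\phi(\theta_i))-f_i^t(\theta_i)\big]\le4Zr^2.$$

The trivial bound on this gain is $Zr$. If every player of a smooth game runs the hierarchy on her expected payoff, the empirical distribution of play is thus an approximate correlated equilibrium with respect to all deviations of length at most $r$. The number of rounds, $\lceil r^{-2}\rceil^{\lceil D/r^2\rceil}$, does not depend on the dimension.

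## 6 Related literature

Anchoring goes back to Halpern (1967), and it gives $\mathcal O(1/T)$ last-iterate rates in smooth monotone problems (Yoon & Ryu, 2021; Cai & Zheng, 2023). Periodically re-initialized perturbations were developed by Perolat et al. (2021) and Abe et al. (2024; 2025). Kim & Alacaoglu (2026) give recent rates under noise. These rate guarantees concern updates in the space where the game is monotone. Our proof of Theorem 4.3 follows the successive-difference analysis of Sabach & Shtern (2017).

For hidden monotone games, Sakos et al. (2023) precondition with the Jacobian of the parametrization. In the merely monotone case, their guarantee concerns a preimage of the averaged strategy, while their last-iterate rates require strong monotonicity. D'Orazio et al. (2025) also assume strong monotonicity, and minimize surrogate losses built from the parametrization. Min-max problems with hidden structure are studied by Flokas et al. (2021), Kalogiannis et al. (2024), and Patel & Vlatakis-Gkaragkounis (2025). Where these works give rates, their dependence on $\varepsilon$ is far better than that of our global phase. To our knowledge, none covers general-sum, merely monotone games with unknown maps.

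The nested blocks and the telescoping over levels come from the swap-regret reductions of Dagan et al. (2024) and Peng & Rubinstein (2024). Those reductions need a learner with low external regret, which is not efficiently available for non-concave payoffs. We instead let each level solve a linear problem in a small ball around its parent. This step resembles the online-to-non-convex conversion of Cutkosky et al. (2023). Cai et al. (2024) and Ahunbay (2024) obtain polynomial rates for restricted families of local deviations. Ui (2008) relates correlated equilibria to Nash equilibria under strict monotonicity. Our purification step uses the regularized gap function of Fukushima (1992).

## 7 Conclusion

Under Assumptions 2.1 and 2.2, monotone games can be solved without knowing how parameters represent strategies, at an oracle cost independent of the dimension. We have not determined whether the global phase can be made polynomial in $1/\varepsilon$. It also remains open whether the cross-player products and the Lipschitz Jacobian can be dispensed with.

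## A Proof of Theorem 5.1

We omit the player index. Fix a level-$k$ block $B$ with $k<K$. Update (3) performs $H$ steps of online gradient ascent on $\Theta_i\cap\mathbb B(\sigma_B,r)$, starting from $\sigma_B$, with linear payoffs of norm at most $Z$. Its average regret is at most
$$\frac{r^2}{2\eta H}+\frac{\eta Z^2}2=\frac{Zr}{\sqrt H}\le Zr^2$$
(Zinkevich, 2003). The $H$ payoff vectors have average $\bar g_B$. Hence
$$
\begin{aligned}
r\,s_r(\sigma_B,\bar g_B)&\le\frac1{|B|}\sum_{t\in B}\big\langle\nabla f^t(\sigma^{k,t}),\sigma^{k+1,t}-\sigma^{k,t}\big\rangle+Zr^2\\
&\le\frac1{|B|}\sum_{t\in B}\big(f^t(\sigma^{k+1,t})-f^t(\sigma^{k,t})\big)+\frac32Zr^2,
\end{aligned}
$$
where the second inequality uses smoothness and $\|\sigma^{k+1,t}-\sigma^{k,t}\|\le r$.

Now average over blocks and levels. For each $t$, the sum over $k$ telescopes to $f^t(\sigma^{K,t})-f^t(\sigma^{0,t})\le ZD$. Therefore
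$$\mathbb E_B[s_r(\sigma_B,\bar g_B)]\le\frac{ZD}{Kr}+\frac32Zr\le3Zr.$$

For the second claim, smoothness bounds the gain of $\phi$ by
$$\mathbb E_B\langle\bar g_B,\phi(\sigma_B)-\sigma_B\rangle+\frac{Zr^2}2\le3Zr^2+\frac{Zr^2}2\le4Zr^2.\qquad∎$$

## B Proofs for Theorem 4.1

### B.1 Proof of Theorem 4.1

Assumption 2.2 gives $c(\Theta)=\mathcal X$, so $\mathrm{diam}\,\mathcal X\le\kappa D$. We use two lemmas. The first converts the local measure (1) into a global bound in strategy space.

**Lemma B.1.** For all $\theta_i\in\Theta_i$, $p\in\mathbb R^{d_i}$ and $r\in(0,1]$,
$$\max_{z_i\in\mathcal X_i}\langle p,z_i-c_i(\theta_i)\rangle\le\kappa^2D\Big(s_r\big(\theta_i,J_i(\theta_i)^\top p\big)+\frac{\beta r}2\|p\|\Big).$$

The second concerns only the monotone game.

**Lemma B.2.** Suppose that $\pi$, $z$ and $\pi+h$ lie in $\mathcal X$. Put $w=z-\pi$, $M=DV(\pi)$ and $e=\langle V(\pi)-V(z),w\rangle\ge0$. Then
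$$\min\{\langle Mh,w\rangle,\,-\langle M^\top h,w\rangle\}\ge\langle V(\pi)-V(z),h\rangle-2e-C\|h\|^{4/3}.$$

For $\theta,\theta+b\in\Theta$, write $\pi=c(\theta)$ and $M=DV(\pi)$, and define
$$p(\theta,b)=V(\pi)+\tfrac14(M-M^\top)J(\theta)b.$$
Its $i$-th component $p_i$ does not depend on $b_i$. By (4) and (5),
$$\nabla f_i^t(\theta_i)=J_i(\theta_i)^\top\,\mathbb E_{\theta_{-i}\sim\nu_{-i}^t}[p_i(\theta,b^t)].\tag{6}$$
The maps $V$, $DV$ and $J$ are bounded and Lipschitz, so Theorem 5.1 applies with some $Z=C$.

Fix $\pi^*\in\Pi^*$. We bound the following quantity from both sides:
$$R=\frac1T\sum_{t=1}^T\mathbb E_{\theta\sim\nu^t}\big\langle p(\theta,b^t),\pi^*-c(\theta)\big\rangle .$$

**Upper bound.** Fix a player $i$ and a block $B$. By (6), $\bar g_B=J_i(\sigma_B)^\top\bar p_B$, where $\bar p_B$ is the average over $B$ of the expectation in (6) at $\theta_i=\sigma_B$. Player $i$'s contribution to $R$ is exactly
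$$\mathbb E_B\langle\bar p_B,\pi_i^*-c_i(\sigma_B)\rangle .$$
Since $\|\bar p_B\|\le C$, Lemma B.1 and Theorem 5.1 bound this by $Cr$. Summing over the players gives
$$R\le Cr=C\delta^{4/3}.\tag{7}$$

**Lower bound.** Fix $t$ and $\theta$ in the support of $\nu^t$. Let $b=(b_j^t(\theta_j))_j$, $h=c(\theta+b)-c(\theta)$ and $w=\pi^*-\pi$. Then
$$\|h\|\le C\delta,\qquad\|h-J(\theta)b\|\le C\delta^2.$$
Decompose $\langle V(\pi),w\rangle=e+e'$, where
$$e=\langle V(\pi)-V(\pi^*),w\rangle\ge0,\qquad e'=\langle V(\pi^*),w\rangle\ge0.$$
Since $\pi+h\in\mathcal X$, the equilibrium condition gives $\langle V(\pi^*),h\rangle\le e'$. Applying both bounds of Lemma B.2 with $z=\pi^*$, we obtain
$$
\begin{aligned}
\langle p(\theta,b),w\rangle
&\ge e+e'+\tfrac14\langle(M-M^\top)h,w\rangle-C\delta^2\\
&\ge e+e'+\tfrac12\big(\langle V(\pi),h\rangle-e'-2e\big)-C\delta^{4/3}\\
&\ge\tfrac12\langle F(\theta),b\rangle-C\delta^{4/3}.
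\end{aligned}
$$
The distribution $\nu^t$ is a product, and $b_j$ depends only on $\theta_j$. Thus $\mathbb E_{\nu^t}\langle F(\theta),b\rangle=\delta S^t$, and
$$R\ge\frac\delta2\cdot\frac1T\sum_tS^t-C\delta^{4/3}.\tag{8}$$

**Combining the bounds.** By (7) and (8), $\min_tS^t\le C\delta^{1/3}$. Lemma B.1, with radius $\delta$ and $p=V_i^\nu(\theta_i)$, shows that the returned profile satisfies
$$\mathrm{GAP}(\nu)\le C\big(\min_tS^t+\delta\big)\le C\delta^{1/3}.$$
Taking $\delta=(\varepsilon/C)^3$ makes this at most $\varepsilon$. Then $r=(\varepsilon/C)^4$ and $K,H\le C\varepsilon^{-8}$.

Each round uses two oracle calls for each of at most $K^N$ profiles. The total is at most $2K^NH^K\le\exp(C\varepsilon^{-8}\ln(C/\varepsilon))$. ∎

### B.2 Proof of Lemma B.1

Fix $z_i\in\mathcal X_i$. Put $\pi_i=c_i(\theta_i)$ and $\alpha=r/(\kappa^2D)\le1$. By Assumption 2.2(b), there is $\theta_i'\in\Theta_i$ with $c_i(\theta_i')=\pi_i+\alpha(z_i-\pi_i)$ and $\|\theta_i'-\theta_i\|\le r$. Smoothness of $c_i$ gives
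$$\alpha\langle p,z_i-\pi_i\rangle\le\langle J_i(\theta_i)^\top p,\theta_i'-\theta_i\rangle+\frac{\beta r^2}2\|p\|\le r\,s_r\big(\theta_i,J_i(\theta_i)^\top p\big)+\frac{\beta r^2}2\|p\|.$$
Dividing by $\alpha$ proves the claim. ∎

### B.3 Proof of Lemma B.2

Monotonicity between $\pi+h$ and $z$, followed by Taylor's theorem, gives
$$0\le\langle V(\pi+h)-V(z),w-h\rangle\le e-\langle V(\pi)-V(z),h\rangle+\langle Mh,w\rangle+C\|h\|^2.$$
Since $\|h\|\le\kappa D$, it follows that
$$\langle Mh,w\rangle\ge\langle V(\pi)-V(z),h\rangle-e-C\|h\|^{4/3}.\tag{9}$$
This implies the first bound.

For the second bound, observe that $-(DV+DV^\top)$ is positive semidefinite on the linear span of $\mathcal X-\mathcal X$. At relative interior points of $\mathcal X$ this follows by differentiating the monotonicity inequality. It extends to all of $\mathcal X$ by continuity.

Consequently, $Q(s)=-\langle DV(\pi+sw)w,w\rangle$ is nonnegative on $[0,1]$, and its integral is $e$. Let $C_0=L(\kappa D)^3$. Then $Q$ is $C_0$-Lipschitz and $Q(0)\le C_0$, so
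$$e\ge\int_0^{Q(0)/C_0}\big(Q(0)-C_0s\big)\,ds=\frac{Q(0)^2}{2C_0}.$$
Both $h$ and $w$ lie in $\mathcal X-\mathcal X$. The Cauchy–Schwarz inequality for the semidefinite form, together with Young's inequality, yields
$$|\langle(M+M^\top)h,w\rangle|\le2\|h\|\sqrt{L\,Q(0)}\le C\|h\|e^{1/4}\le e+C\|h\|^{4/3}.$$
Finally, $-\langle M^\top h,w\rangle=\langle Mh,w\rangle-\langle(M+M^\top)h,w\rangle$. Combining the last estimate with (9) proves the second bound. ∎

## C Proofs for Theorem 4.2

### C.1 Proof of Theorem 4.2

The following lemma removes one player's randomization.

**Lemma C.1.** Let $\nu$ be a mixed profile with $\mathrm{GAP}(\nu)\le\gamma$, where $\gamma\in(0,1]$, and let $i\in[N]$. With at most $C\gamma^{-2}|\mathrm{supp}\,\nu|$ oracle calls, one can find $\theta_i$ such that replacing $\nu_i$ by the point mass at $\theta_i$ gives a profile with gap at most $C\gamma^{1/8}$.

Let $C_1$ be the constant in this gap bound, and set $\gamma_0=(\varepsilon/C_1^2)^{8^N}$. Run NAGA with accuracy $\gamma_0$. Then apply Lemma C.1 to players $1,\dots,N$ in turn. After $n$ applications, the gap is at most $\gamma_n=C_1\gamma_{n-1}^{1/8}$. For every $n\le N$,
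$$\gamma_n\le C_1^{8/7}\gamma_0^{8^{-n}}\le C_1^{8/7}\gamma_0^{8^{-N}}\le\varepsilon.$$
Thus each application is valid, and the final profile is pure with gap at most $\varepsilon$.

NAGA costs at most $\exp(C\gamma_0^{-9})$ calls. The purification steps together cost at most $C\gamma_0^{-2}(C\gamma_0^{-8})^N$ calls. Substituting $\gamma_0$ gives the stated bound. ∎

### C.2 Proof of Lemma C.1

**The objective.** Set $\delta=\gamma^{3/4}$. For $j\ne i$ and $\theta_j\in\mathrm{supp}\,\nu_j$, let $g_j(\theta_j;\theta_i)$ be the expectation of $F_j(\theta)$ when all players other than $i$ and $j$ follow $\nu$. Define
$$q_j(\theta_j;\theta_i)=\max_{b:\,\theta_j+b\in\Theta_j}\Big\{\langle g_j,b\rangle-\frac{\|b\|^2}{2\delta}\Big\}.$$
The unique maximizer is $b_j=\mathrm{Proj}_{\Theta_j}(\theta_j+\delta g_j)-\theta_j$. It satisfies $\|b_j\|\le C\delta$ and is $C$-Lipschitz in $\theta_i$. Put $b_i=0$, and consider
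$$\Psi(\theta_i)=\mathbb E_{\theta_{-i}\sim\nu_{-i}}\Big[u_i(\theta)-\frac14\sum_{j\ne i}q_j(\theta_j;\theta_i)\Big].$$
The gradient of $q_j$ with respect to $g_j$ is $b_j$. With $\pi=c(\theta)$ and $M=DV(\pi)$, we therefore have
$$\nabla\Psi(\theta_i)=\mathbb E\big[F-\tfrac14O^\top b\big]_i=J_i(\theta_i)^\top\,\mathbb E\big[V(\pi)-\tfrac14M^\top J(\theta)b\big]_i .$$
This gradient is $C$-bounded and $C$-Lipschitz. Evaluating it takes at most $2|\mathrm{supp}\,\nu|$ oracle calls.

**Finding a stationary point.** Starting anywhere, repeatedly move $\theta_i$ by a maximizer in the definition of $s_\gamma(\theta_i,\nabla\Psi(\theta_i))$. Each move increases $\Psi$ by at least $\gamma s_\gamma-C\gamma^2$. The range of $\Psi$ is at most $C$, so one of the first $\lceil\gamma^{-2}\rceil$ iterates has $s_\gamma\le C\gamma$. Fix such a $\theta_i$. By Lemma B.1,
$$\mathbb E\big\langle[V(\pi)-\tfrac14M^\top J(\theta)b]_i,\ z_i-\pi_i\big\rangle\le C\gamma\qquad\text{for all }z_i\in\mathcal X_i.\tag{10}$$
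Since $\|b\|\le C\delta$, player $i$'s term in the new gap is at most $C(\gamma+\delta)$.

**The other players.** Draw $\theta_i'\sim\nu_i$ independently of $\theta_{-i}\sim\nu_{-i}$. Set
$$z=c(\theta_i',\theta_{-i}),\qquad w=z-\pi,\qquad h=c(\theta+b)-c(\theta),\qquad e=\langle V(\pi)-V(z),w\rangle\ge0 .$$
Only the $i$-th component of $w$ is nonzero. Also, $h_i=0$, and each $h_j$ is a feasible displacement of $z_j$ that depends only on $\theta_j$. Since $(\theta_i',\theta_{-i})\sim\nu$ and $\mathrm{GAP}(\nu)\le\gamma$, we have
$$\mathbb E\langle V(z),w\rangle\ge-\gamma,\qquad\mathbb E\langle V(z),h\rangle\le\gamma.\tag{11}$$

Average (10) over $z_i=c_i(\theta_i')$, and replace $J(\theta)b$ by $h$ at a cost of $C\delta^2$. Lemma B.2 and (11) then give
$$C\gamma\ge\mathbb E[e]-\gamma+\frac14\Big(\mathbb E\langle V(\pi),h\rangle-\gamma-2\,\mathbb E[e]\Big)-C\delta^{4/3}.$$
Since $e\ge0$ and $\delta^{4/3}=\gamma$, this implies $\mathbb E\langle V(\pi),h\rangle\le C\gamma$. Hence
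$$\sum_{j\ne i}\mathbb E[q_j]\le\sum_{j\ne i}\mathbb E\langle g_j,b_j\rangle\le\mathbb E\langle V(\pi),h\rangle+C\delta^2\le C\gamma .$$

Finally, let $\rho=\gamma^{7/8}$. By definition,
$$q_j\ge\rho\,s_\rho(\theta_j,g_j)-\frac{\rho^2}{2\delta}=\rho\,s_\rho(\theta_j,g_j)-\frac\gamma2 .$$
It follows that $\sum_{j\ne i}\mathbb E[s_\rho(\theta_j,g_j)]\le C\gamma^{1/8}$. Lemma B.1 with radius $\rho$ bounds the other players' terms in the new gap by $C\gamma^{1/8}$. ∎

## D Proofs for Theorem 4.3

### D.1 Proof of Theorem 4.3

The operator $F$ is $(\mu/2)$-Lipschitz. For every vector $y$, the map $\theta\mapsto\mathrm{Proj}_\Theta(y+F(\theta)/\mu)$ is therefore a $\frac12$-contraction. Let $P(y)$ be its fixed point, and put $d(y)=\|P(y)-y\|$. The map $P$ is $2$-Lipschitz. Writing $N_\Theta$ for the normal cone, we have
$$\mu(P(y)-y)\in F(P(y))-N_\Theta(P(y)).\tag{12}$$
Each $\theta_i^*$ maximizes $u_i(\cdot,\theta_{-i}^*)$, so $P(\theta^*)=\theta^*$.

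The next lemma shows that $P$ is nearly nonexpansive wherever $d$ is small.

**Lemma D.1.** For all $y,y'$,
$$\|P(y)-P(y')\|\le\big(1+\kappa\beta(d(y)+d(y'))\big)\|y-y'\|.$$

Let $\rho=\|\theta^1-\theta^*\|$, $y_k=\hat\sigma^k$ and $d_k=d(y_k)$, and set $y_0=y_1$. We prove by induction that
$$\|\sigma^k-\theta^*\|\le3\rho,\quad\ \|y_k-\theta^*\|\le2\rho,\quad\ \|y_k-y_{k-1}\|\le\frac{9\rho}{k+3},\quad\ d_k\le\frac{35\rho}{k+3}.\tag{13}$$
For $k=1$, these hold because $y_1=\sigma^1=\theta^1$ and $d_1\le3\rho$.

Assume (13) up to index $k$. Then $\|\sigma^k-\sigma^1\|\le4\rho$. The hypothesis $70\kappa\beta\rho\le1$ gives $\kappa\beta d_l\le1/(2(l+3))$ for all $l\le k$. At the start of epoch $k$,
$$\|\sigma^k-P(y_k)\|\le4\rho\alpha_k+d_k\le\frac{51\rho}{k+3}.\tag{14}$$
By contraction and the choice of the epoch length,
$$\|\sigma^{k+1}-P(y_k)\|\le\frac{\rho}{(k+4)^2}.\tag{15}$$
We now verify the four bounds for $k+1$.

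*First bound.* Lemma D.1 with $y'=\theta^*$, together with (15), gives
$$\|\sigma^{k+1}-\theta^*\|\le2\rho+\frac{2\rho}{k+3}\le3\rho.$$

*Second bound.* Using the middle expression above,
$$\|y_{k+1}-\theta^*\|\le\frac{4\rho}{k+4}+\frac k{k+4}\Big(2\rho+\frac{2\rho}{k+3}\Big)\le2\rho.$$

*Third bound.* For $k=1$, we have $\|y_2-y_1\|=\|\sigma^2-\sigma^1\|/5\le4\rho/5$. For $k\ge2$, Lemma D.1 and (15), applied to epochs $k-1$ and $k$, give
$$\|\sigma^{k+1}-\sigma^k\|\le\Big(1+\frac1{k+2}\Big)\frac{9\rho}{k+3}+\frac{2\rho}{(k+3)^2}=\frac{9\rho}{k+2}+\frac{2\rho}{(k+3)^2}.$$
Moreover,
$$y_{k+1}-y_k=(1-\alpha_{k+1})(\sigma^{k+1}-\sigma^k)+(\alpha_k-\alpha_{k+1})(\sigma^k-\sigma^1).$$
Therefore
$$(k+4)\|y_{k+1}-y_k\|\le\frac{9k\rho}{k+2}+\frac{2\rho}{k+3}+\frac{16\rho}{k+3}\le9\rho.$$

*Fourth bound.* By the triangle inequality,
$$d_{k+1}\le\|y_{k+1}-\sigma^{k+1}\|+\|\sigma^{k+1}-P(y_k)\|+2\|y_{k+1}-y_k\|\le\frac{(16+1+18)\rho}{k+4}.$$
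This completes the induction.

By (12), $s_r(P(y_k)_i,F_i(P(y_k)))\le\mu d_k$ for every $i$ and $r$. Letting $r\to0$ in Lemma B.1 gives $\mathrm{GAP}(c(P(y_k)))\le Cd_k$.

The function $\mathrm{GAP}\circ c$ is $C$-Lipschitz. By (14) and contraction, every iterate of epoch $k$ is within $51\rho/(k+3)$ of $P(y_k)$. Since $\rho\le D$, each such iterate has gap at most $C/k$. Finally, iteration $t$ belongs to an epoch $k\ge t/\lceil\log_2(64(t+4))\rceil$, which proves the theorem. ∎

### D.2 Proof of Lemma D.1

Put $\theta=P(y)$, $\theta'=P(y')$ and $\Delta=\theta'-\theta$. Let $\pi=c(\theta)$ and $\pi'=c(\theta')$. Define $\xi=\mu(\theta-y)$ and $\xi'=\mu(\theta'-y')$.

For $\alpha\in(0,1]$, smoothness of $c$ gives
$$\|c(\theta+\alpha\Delta)-\pi-\alpha(\pi'-\pi)\|\le\frac{\alpha\beta}2\|\Delta\|^2.$$
Apply Assumption 2.2(b) at $\theta+\alpha\Delta$. It provides $\theta_\alpha\in\Theta$ such that
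$$c(\theta_\alpha)=\pi+\alpha(\pi'-\pi),\qquad\|\theta_\alpha-\theta-\alpha\Delta\|\le\frac{\alpha\kappa\beta}2\|\Delta\|^2.$$
By (12),
$$\langle\xi,\theta_\alpha-\theta\rangle\ge\langle F(\theta),\theta_\alpha-\theta\rangle=\alpha\langle V(\pi),\pi'-\pi\rangle+\mathcal O(\alpha^2).$$
Dividing by $\alpha$ and letting $\alpha\to0$, we obtain
$$\langle\xi,\Delta\rangle\ge\langle V(\pi),\pi'-\pi\rangle-\frac{\kappa\beta}2\|\xi\|\|\Delta\|^2.$$

Add the same inequality with the two points exchanged. Monotonicity of $V$ then yields
$$\langle\xi'-\xi,\Delta\rangle\le\frac{\kappa\beta}2(\|\xi\|+\|\xi'\|)\|\Delta\|^2.$$
Since $\xi'-\xi=\mu(\Delta-(y'-y))$, this implies
$$\|\Delta\|\le\|y'-y\|+\frac{\kappa\beta}2\big(d(y)+d(y')\big)\|\Delta\|.$$
Using $\|\Delta\|\le2\|y'-y\|$ in the last term completes the proof. ∎
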